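# Least Favourable Networks for Tree-Augmented Naive Credal Classifiers

Claude

*Autonomous unpublished manuscript*

### Abstract

A tree-augmented naive credal classifier is a set of Bayesian networks, which is searched for a new worst case at every instance. This paper asks whether one network is worst for the classification problem as a whole, in the sense that its Bayes risk equals the minimax risk. For two classes and probability intervals, such a network is guaranteed to exist exactly when the observed attributes are connected in the tree and, in addition, either the loss is of exponential type or at most two observed attributes have observed children. For two classes, connected observations and positive probabilities, one pass over the tree selects an ordinary classifier that errs with probability at most $2\sqrt{R}$ under every network of the set, where $R$ is the largest Bayes error in the set. With three classes, no single network on the same graph need have a guarantee of this kind.

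**Keywords:** Credal classification, Tree-augmented naive Bayes, Least favourable distributions, Minimax risk, Missing attributes.

## 1 Introduction

A classifier learned from few data is exposed to errors in its probabilities. *Credal classifiers* address this problem by working with a set of distributions, and by returning several classes when the distributions disagree. Fagiuoli and Zaffalon [4] applied the idea to *tree-augmented naive Bayes classifiers* (TANs) [7], obtaining the *tree-augmented naive credal classifier* (TANC). Their algorithm finds the extreme networks for a given, possibly incomplete, instance in linear time. Later versions of the model also work one instance at a time [3].

Sometimes a single prediction is required for every instance. One then wants a rule whose expected loss is small under all the networks of the set. The best situation arises when some network is *least favourable*, meaning that its Bayes risk can be guaranteed without knowing which network is true. Every minimax rule is then a Bayes rule of that network, so the credal model has a distinguished precise counterpart. The extreme networks of [4] change with the instance, and they do not settle whether such a network exists.

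Without arcs between attributes, the answer follows from robust statistics. The theorem of Huber and Strassen [11] gives a two-class naive model with probability intervals a least favourable network, whatever the loss (see [6] for a survey). For general convex sets, Le Cam [12] and Birgé [1] built nearly optimal tests from the Hellinger distance, the latter also for Markov chains. Goldenshluger, Juditsky and Nemirovski [8] developed this approach by convex optimization, with exact saddle points for an exponential criterion and error bounds of square-root type. Sequential minimax tests for Markov processes are studied in [5]. To our knowledge, it has not been determined which losses, trees and patterns of missing attributes admit a least favourable network. The obstacle is that the networks of a TANC do not form a convex set.

This paper gives the complete answer for two classes and probability intervals. After the definitions in Section 2, Section 3 states the characterization. Its sufficiency part adapts the first-order argument of [1, 8] to trees (Section 3.1) and applies the Huber–Strassen theorem (Section 3.3). The main novelty is that these two mechanisms are exhaustive: they cover every combination of loss, tree and observed attributes for which existence is guaranteed (Sections 3.4 and 3.5). Section 4 derives bounds on the error rate. Section 5 gives two TANCs induced from data. The first suspends judgement on every complete instance, although it contains a TAN that is almost always right. The second has three classes that can be separated almost perfectly, but not by any TAN on the same graph.

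## 2 Basic concepts

### 2.1 Notations

The class variable is $C$, with states $1$ and $2$ unless stated otherwise. The attributes $A_1,\dots,A_n$ have finitely many states and are the nodes of a rooted tree $T$. The words parent, child and root refer to $T$. The root is given a dummy parent with one state.

The observed attributes form a fixed non-empty set $E$, and $e$ denotes a joint state of $E$. We call $E$ *connected* if it induces a connected subgraph of $T$.

### 2.2 Credal TANs

A TANC consists of a polytope $\mathcal P_C$ of distributions of $C$, and a polytope $\mathcal P_X^{c,u}$ of distributions of $X$ for each attribute $X$, class $c$ and parent state $u$. A *network* is the joint distribution obtained by choosing one element from each of these local credal sets, with no constraints between the choices. The set of networks is $\mathcal P$, and the elements of its convex hull are called *mixtures*.

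Class $c$ *credal-dominates* $d$ at $e$ if $P[c,e]>P[d,e]$ for all $P\in\mathcal P$. The classifier of [4] returns the undominated classes.

In an *interval* TANC, every local set is defined by lower and upper bounds on the probabilities of single states. This includes precise sets and vacuous sets, which contain all distributions. A TANC is *positive* if its local sets contain only strictly positive distributions.

### 2.3 Losses and risks

A *loss* assigns a number $\ell(c,a)\in[0,\infty)$ to each class $c$ and each action $a$ in an arbitrary set, with $\inf_a\ell(c,a)=0$ for both classes. For $p,q\ge0$ put

$$\varphi(p,q)=\inf_a\,\{p\,\ell(1,a)+q\,\ell(2,a)\},\qquad \psi(x)=\varphi(x,1).$$

We exclude the trivial case $\varphi\equiv0$. The function $\varphi$ is non-decreasing, concave and positively homogeneous, hence superadditive. It vanishes on the axes and is positive elsewhere. It is continuous, by concavity in the interior and by upper semicontinuity on the axes.

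Thus $\psi(0)=0$, and $\psi(x)/x\to0$ as $x\to\infty$. Let $\nu$ be the measure on $(0,\infty)$ for which $\nu((x,\infty))$ is the right derivative of $\psi$ at $x$. Integrating this derivative gives

$$\varphi(p,q)=\int\min(p,bq)\,\nu(db).\tag{1}$$

The 0–1 loss has $\varphi(p,q)=\min(p,q)$. For $0<\alpha<1$, the *exponential loss* has real actions $t$ and

$$\ell(1,t)=\alpha \exp(-(1-\alpha)t),\qquad \ell(2,t)=(1-\alpha)\exp(\alpha t).\tag{2}$$

By the inequality of arithmetic and geometric means, it has $\varphi(p,q)=p^\alpha q^{1-\alpha}$, attained at $t=\log(p/q)$ when $p,q>0$. A loss is *of exponential type* if its $\varphi$ is a positive multiple of $p^\alpha q^{1-\alpha}$ for some $\alpha\in(0,1)$. The 0–1, logarithmic and quadratic losses are not of this type.

A *rule* $\delta$ chooses an action for each $e$, possibly at random among finitely many. Let $R(\delta,P)$ be its expected loss under $P$. The Bayes risk of $P$ is

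$$H(P)=\inf_\delta R(\delta,P)=\sum_e\varphi(P[1,e],P[2,e]).$$

We compare

$$R_{\rm net}=\max_{P\in\mathcal P}H(P)\qquad\text{and}\qquad R^*=\inf_\delta\max_{P\in\mathcal P}R(\delta,P).$$

The first is the worst-case risk of someone who is told the true network. The second is that of someone who is not. A network is *least favourable* if $H(P)=R^*$, so one exists exactly when $R_{\rm net}=R^*$.

The risk is bilinear in $P$ and in the vector of expected losses of $\delta$ at the pairs $(c,e)$. These vectors form a convex set, and the mixtures form a compact convex set. The minimax theorem [13] (see also [9]) therefore gives

$$R^*=\max\{H(M): M\text{ is a mixture}\}.\tag{3}$$

Replacing every local distribution $p$ by $(1-\eta)p+\eta\cdot\text{uniform}$ makes a TANC positive and preserves intervals. By (3) and the uniform continuity of $H$, both $R_{\rm net}$ and $R^*$ are continuous in $\eta$. Hence it suffices to prove $R_{\rm net}=R^*$ for positive TANCs, and any example with $R_{\rm net}<R^*$ can be made positive.

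## 3 Least favourable TANs

**Theorem 1** *Fix a tree $T$, a non-empty set $E$ of observed attributes and a loss. The following are equivalent.*

*(a) Every two-class interval TANC on $T$, with any finite numbers of states, has a least favourable network.*

*(b) $E$ is connected, and either the loss is of exponential type or at most two attributes of $E$ have a child in $E$.*

*For connected $E$ and a loss of exponential type, existence also holds for arbitrary local polytopes.*

For example, under the 0–1 loss a fully observed chain of three attributes with probability intervals always has a least favourable network. A chain of four need not have one.

The proof occupies the rest of this section. We start with a standard fact.

**Lemma 1** *Let $\pi$ range over a convex set of distributions of $U$ and, separately for each $u$, let $p_u$ range over a convex set of distributions of $X$. Then the distributions $\pi(u)p_u(x)$ form a convex set.*

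**Proof.** Take two such distributions, built from $(\pi,p)$ and $(\pi',p')$, and let $\pi''=\lambda\pi+(1-\lambda)\pi'$. Their combination with weight $\lambda$ has marginal $\pi''$. When $\pi''(u)>0$, its conditional given $u$ is the convex combination of $p_u$ and $p'_u$ with weight $\lambda\pi(u)/\pi''(u)$. ■

Suppose that $E$ is connected, and let $V$ be its highest node. Missing attributes that are not ancestors of $V$ can be deleted. Applying Lemma 1 along the path from the root to $V$ shows that the possible distributions $P[V\mid c]$ form a convex set. This set is a polytope, since it is generated by the choices of local vertices. It depends only on the local sets of class $c$ on that path.

The distributions of $(C,E)$ are therefore those of a fully observed TANC on the subtree $E$, which we call the *reduced* TANC. It is positive if the original one is, and only the local sets of its root $V$ have changed.

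### 3.1 The core algorithm

This section treats the loss (2) and a positive reduced TANC with arbitrary polytopes. As in [4], nodes are absorbed from the leaves upwards. Here the two classes are processed together and no instance is fixed.

#### 3.1.1 Node absorption

Let $X$ be a node whose children $Y_1,\dots,Y_k$ have been absorbed, and set $g_X(x)=\prod_i m_{Y_i}(x)$. For a leaf this product is $1$. To absorb $X$, compute for each parent state $u$

$$m_X(u)=\max_{p\in\mathcal P_X^{1,u},\;q\in\mathcal P_X^{2,u}}\ \sum_x g_X(x)\,p(x)^\alpha q(x)^{1-\alpha},\tag{4}$$

and select a maximizing pair $(p^*_{X,u},q^*_{X,u})$.

Write $\lambda_X(u,x)=p^*_{X,u}(x)/q^*_{X,u}(x)$. Let $\Lambda_X$ be the product of these ratios over $X$ and all its descendants, regarded as a random variable.

**Proposition 1** *For every network $P$ and every parent state $u$,*

$$\mathbb E_P\big[\Lambda_X^{-(1-\alpha)}\mid 1,u\big]\le m_X(u),\qquad \mathbb E_P\big[\Lambda_X^{\alpha}\mid 2,u\big]\le m_X(u).$$

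*Both are equalities if $P$ uses the selected distributions.*

**Proof.** We prove the first statement; the second is symmetric. By positivity, the objective of (4) is differentiable at the maximizer. Its derivative in the direction $p-p^*_{X,u}$ is non-positive for every $p\in\mathcal P_X^{1,u}$. This reads

$$\sum_x p(x)\,\lambda_X(u,x)^{-(1-\alpha)}g_X(x)\le m_X(u),\tag{5}$$

with equality at $p=p^*_{X,u}$. The subtrees of the children are independent given $C$ and $X$, so the expectation in the statement equals

$$\sum_x P[x\mid 1,u]\,\lambda_X(u,x)^{-(1-\alpha)}\prod_i\mathbb E_P\big[\Lambda_{Y_i}^{-(1-\alpha)}\mid 1,x\big].$$

By induction the product is at most $g_X(x)$, with equality for the selected distributions. Now apply (5). ■

#### 3.1.2 Algorithm

1. Absorb all the attributes, children before parents. Let $m$ be the value obtained at the root.
2. Select $\pi^*\in\mathcal P_C$ maximizing $\pi(1)^\alpha\pi(2)^{1-\alpha}$.
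3. Return the network $P^*$ made of the selected distributions, and the number $W=m\,\pi^*(1)^\alpha\pi^*(2)^{1-\alpha}$.

**Proposition 2** *For a positive TANC, connected $E$ and the loss (2), the rule $\delta^*(e)=\log(P^*[1,e]/P^*[2,e])$ satisfies*

$$R(\delta^*,P)\le W=H(P^*)\qquad\text{for all }P\in\mathcal P.$$

*Hence $P^*$ is least favourable and $\delta^*$ is minimax.*

**Proof.** Let $\pi$ be the class distribution of $P$. Proposition 1 at the root gives

$$R(\delta^*,P)\le m\left[\alpha\,\pi(1)\Big(\frac{\pi^*(2)}{\pi^*(1)}\Big)^{1-\alpha}+(1-\alpha)\,\pi(2)\Big(\frac{\pi^*(1)}{\pi^*(2)}\Big)^{\alpha}\right].$$

The bracket is the scalar product of $\pi$ with the gradient, at $\pi^*$, of the function maximized in step 2. It is therefore largest at $\pi=\pi^*$, where the right side equals $W$.

For $P=P^*$ all the inequalities are equalities and $\delta^*$ is the Bayes rule, so $H(P^*)=W$. Thus $R^*\le W\le R_{\rm net}\le R^*$. ■

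By (3), both risks depend on the loss only through $\varphi$. Together with the continuity argument of Section 2.3, this proves existence for connected $E$ and all losses of exponential type.

### 3.2 Computational complexity

Let $\overline\Omega$ be the largest number of states of an attribute. Problem (4) maximizes a concave function of at most $2\overline\Omega$ variables under linear constraints. If $L$ bounds the cost of one such program, and the root of $T$ is observed, the algorithm takes $O(n\overline\Omega(\overline\Omega+L))$ time.

If $V$ has missing ancestors, only the program at $V$ becomes larger. It can be written with linear constraints on the joint probabilities $P[u,x\mid c]$ of the arcs above $V$.

The algorithm is run once for a given $E$. Each classification then takes $O(n)$ operations.

### 3.3 Shallow trees

We use the following form of the Huber–Strassen theorem [11, Theorem 4.1]. It applies because probability intervals define 2-monotone lower probabilities [2].

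*Let $\mathcal K_1,\mathcal K_2$ be interval credal sets of strictly positive distributions on a finite set. There are $p^\circ\in\mathcal K_1$ and $q^\circ\in\mathcal K_2$ such that, with $\lambda=p^\circ/q^\circ$,*

$$p(\lambda\le t)\le p^\circ(\lambda\le t),\qquad q(\lambda>t)\le q^\circ(\lambda>t)\tag{6}$$

*for all $p\in\mathcal K_1$, $q\in\mathcal K_2$ and $t>0$.*

**Proposition 3** *If $E$ is connected and at most two of its attributes have a child in $E$, then every interval TANC has a least favourable network for every loss.*

**Proof.** Assume positivity and pass to the reduced TANC. Let $J$ consist of $V$ and all the non-leaf nodes. Then $J$ is either $\{V\}$, or $V$ together with one of its children. By Lemma 1, applied at most twice, the distributions of $(C,J)$ given by networks form a convex set. Every other attribute is a leaf with interval credal sets and with parent in $J$.

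Let $M$ be a mixture. By convexity, there is a network $P$ that agrees with $M$ on $(C,J)$ and uses the pairs (6) at the remaining leaves. We show that $H(M)\le H(P)$.

Fix a state $w$ of $J$. Write $v$ for a joint state of the remaining leaves, and put $\Lambda(v)=P[v\mid1,w]/P[v\mid2,w]$. Under any network, given the class and $w$, the variable $\Lambda$ is a product of independent positive factors, each satisfying (6). Stochastic order is preserved by such products and by mixing. Hence

$$M[\Lambda\le t\mid1,w]\le P[\Lambda\le t\mid1,w],\qquad M[\Lambda>t\mid2,w]\le P[\Lambda>t\mid2,w].$$

For $b>0$, take $t=bP[2,w]/P[1,w]$. Then

$$\begin{aligned}\sum_v\min(M[1,w,v],\,bM[2,w,v])&\le M[1,w,\Lambda\le t]+bM[2,w,\Lambda>t]\\&\le P[1,w,\Lambda\le t]+bP[2,w,\Lambda>t]\\&=\sum_v\min(P[1,w,v],\,bP[2,w,v]).\end{aligned}$$

Summing over $w$ and integrating as in (1) gives $H(M)\le H(P)$. The claim follows from (3). ■

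### 3.4 Other losses on larger trees

We first express the failure of exponential type by three numbers. For $y>0$, let $S(y)$ be the set of maximizers of $\psi(x)-yx$ over $x\ge0$. It is a non-empty compact interval. Put $\xi(y)=\min S(y)$, and call $y$ *regular* if $S(y)$ is a single point.

Let $y<y'$, $x\in S(y)$ and $x'\in S(y')$. Adding the two optimality inequalities gives $x\ge x'$. Hence $\xi$ is non-increasing, and all but countably many $y$ are regular. As $y'\downarrow y$, the values $\xi(y')$ increase to a point of $S(y)$ that is at most $\xi(y)$, so $\xi$ is right-continuous. Finally, $\xi(y)>0$ for $y<\psi(1)$.

The next argument is of the same kind as the classical characterization of homogeneous means [10].

**Lemma 2** *If the loss is not of exponential type, there are $y>0$ and $r>1$ such that $y$, $yr$ and $yr^2$ are regular and*

$$\xi(y)\,\xi(yr^2)\ne\xi(yr)^2.\tag{7}$$

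**Proof.** Suppose that equality holds for all regular triples. Any triple $y,yr,yr^2$ is a limit from the right of regular triples with the same $r$. Thus equality holds for all $y>0$ and $r>1$.

If $\xi$ had a zero, it would have a smallest zero $y_0>0$, and the equality would fail for $y=y_0/4$ and $r=2$. So $\xi$ is positive. The function $t\mapsto\log\xi(\exp t)$ is monotone and preserves midpoints, hence it is affine. Therefore $\xi(y)=\kappa y^{-\gamma}$ with $\kappa>0$ and $\gamma\ge0$. The inequality $y\,\xi(y)\le\psi(\xi(y))$ excludes $\gamma=0$.

It follows that $(x/\kappa)^{-1/\gamma}$ is the slope of a supporting line of $\psi$ at every $x>0$. It thus equals $\psi'(x)$ almost everywhere. Since $\psi'$ is integrable near zero, $\gamma>1$. Then $\psi$ is a positive multiple of $x^\alpha$ with $\alpha=1-1/\gamma\in(0,1)$, contrary to the hypothesis. ■

**Proposition 4** *Let $E$ be connected, with at least three attributes that have a child in $E$. If the loss is not of exponential type, some interval TANC with binary attributes has $R_{\rm net}<R^*$.*

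**Proof.** The non-leaf nodes of the subtree $E$ form a tree rooted at $V$ with at least three nodes. So $E$ contains distinct attributes $X_1,Y_1,X_2,Y_2$, with $Y_i$ a child of $X_i$, in one of two positions:

- $X_1$ and $X_2$ are both children of $V$;
- $X_1=V$ and $X_2$ is a child of $Y_1$.

Give all attributes the states $0$ and $1$. Those other than these four equal $0$ with probability one in both classes. Take $y$ and $r$ from Lemma 2, and put

$$Z=1+1/r,\qquad k=\xi(y)+2\xi(yr)+\xi(yr^2).$$

By (7), $k>0$. The remaining local sets are as follows.

- In class 1, the sets of $X_1$ and $X_2$ are vacuous, and $P[Y_i=1\mid 1,X_i=x]=r^{-x}$.
- In class 2, $P[X_i=x\mid 2,u]=r^{-x}/Z$ for every $u$, and $Y_i=1$ with probability one.
- The class distribution $\pi$ is precise, with $\pi(1)Z^2/\pi(2)=k$.

Only four instances are possible in class 2, so only these contribute to $H$. They are the instances $e_{ij}$ with $X_1=i$, $X_2=j$, $Y_1=Y_2=1$ and zeros elsewhere. Their probabilities have the form

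$$P[1,e_{ij}]=\pi(1)\,r^{-i-j}\theta_{ij},\qquad P[2,e_{ij}]=\pi(2)\,r^{-i-j}/Z^2.$$

The parent of $X_1$ has the same state in all four instances, and so does the parent of $X_2$. Hence for networks $\theta$ ranges over the product distributions on $\{0,1\}^2$. For mixtures it ranges over all distributions. In both cases

$$\frac{Z^2}{\pi(2)}\,H=\sum_{i,j}r^{-i-j}\psi(k\theta_{ij})=yk+\sum_{i,j}r^{-i-j}\Big[\psi(k\theta_{ij})-yr^{i+j}\,k\theta_{ij}\Big].$$

By regularity, each bracket has the unique maximizer $k\theta_{ij}=\xi(yr^{i+j})$. These values sum to $k$, so they define the unique distribution $\theta$ that maximizes $H$. By (7) it has $\theta_{00}\theta_{11}\ne\theta_{01}\theta_{10}$, and it is not a product. The product distributions form a compact set, so (3) gives $R_{\rm net}<R^*$. ■

For the 0–1 loss one may take $y=1/3$ and $r=2$. The worst mixture then has $\theta_{00}=\theta_{01}=\theta_{10}=1/3$ and $\theta_{11}=0$.

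### 3.5 Disconnected observations

When missing attributes separate the observed ones, the gap can be as large as possible.

**Proposition 5** *Let $E$ be disconnected. For every loss and every $\varepsilon>0$, some interval TANC with equiprobable classes has $R_{\rm net}<\varepsilon$ and $R^*=\varphi(\frac12,\frac12)$. The latter is the optimal risk when no attribute is observed.*

**Proof.** Choose $V_1$ and $V_2$ in different components of $E$, at the smallest distance in $T$. The path between them has at least one interior node, and all its interior nodes are missing. Give every attribute the states $1,\dots,K$.

In class 1, the sets of $V_1$ and $V_2$ are vacuous, and all other attributes equal $1$. The parents of $V_1$ and $V_2$ are then constant, so $(V_1,V_2)$ has an arbitrary product distribution.

In class 2, the highest node of the path is uniform and the other nodes of the path copy their parents. All remaining attributes equal $1$. Thus $(V_1,V_2)$ is uniform on the diagonal. The other observed attributes are constant in both classes.

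Mixing the class-1 point masses at $(v,v)$ uniformly over $v$ reproduces class 2. This mixture has $H=\varphi(\frac12,\frac12)$, which is the largest possible value by superadditivity. By (3), it equals $R^*$.

Now take a network, and let $d_v$ be its class-1 probability of $(v,v)$. The Cauchy–Schwarz inequality gives $\sum_v\sqrt{d_v}\le1$. Hence at most $\sqrt K$ states have $d_v>1/K$, and the other $d_v$ sum to at most $1/\sqrt K$. Applying superadditivity to each of these two groups,

$$H=\tfrac12\sum_v\varphi(d_v,1/K)\le\tfrac12\varphi(1,K^{-1/2})+\tfrac12\varphi(K^{-1/2},1).$$

The right side tends to zero as $K$ grows. ■

Propositions 2 and 3 show that (b) implies (a). Propositions 4 and 5 give the converse, and Theorem 1 is proved.

## 4 Error rates

By Theorem 1, a least favourable network for the 0–1 loss need not exist. For connected observations, the network of Section 3.1 still has a guarantee. We obtain it by the usual comparison of Hellinger affinity and error probability, and extend it to more classes by the usual combination of pairwise tests [8, 12].

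From now on, $R_{\rm net}$ and $R^*$ refer to the 0–1 loss. They are the largest Bayes error of a network and the minimax error, for any number of classes.

**Theorem 2** *Consider a positive TANC with arbitrary local polytopes and connected $E$.*

*(i) With two classes, let $P^*$ and $W$ be computed with $\alpha=1/2$. Then*

$$R_{\rm net}\le R^*\le W\le\sqrt{R_{\rm net}(1-R_{\rm net})}.$$

*The TAN $P^*$ always returns a credal-undominated class, and errs with probability at most $2W$ under every network.*

*(ii) With $k$ classes, a rule that combines one TAN for each pair of classes errs with probability at most $k(k-1)\sqrt{R_{\rm net}}$ under every network.*

**Proof.** (i) Let $t=\delta^*(e)$. Whenever the TAN errs or ties, the loss (2) is at least $1/2$. Proposition 2 then bounds its error by $2W$. A most probable class under $P^*$ is undominated, because $P^*\in\mathcal P$.

Suppose instead that the class is drawn from the posterior of $P^*$. In class 1, the error probability at $e$ is $1/(1+\exp t)\le\frac12\exp(-t/2)$, and class 2 is symmetric. This rule errs with probability at most $W$, so $R^*\le W$.

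Let $\varepsilon$ be the Bayes error of $P^*$. By the Cauchy–Schwarz inequality,

$$W=\sum_e\sqrt{\min_cP^*[c,e]\,\max_cP^*[c,e]}\le\sqrt{\varepsilon(1-\varepsilon)}.$$

Since $\varepsilon\le R_{\rm net}\le1/2$, the last inequality of (i) follows.

(ii) The proof of Proposition 2 does not use $\pi(1)+\pi(2)=1$. For each pair $c,d$, run the algorithm with $\alpha=1/2$ on these two classes, and complete the result arbitrarily to a network $P^{cd}$. Let $W_{cd}$ be the returned value. The pair is decided by comparing $P^{cd}[c,e]$ with $P^{cd}[d,e]$.

Under any network, the probability that the true class belongs to the pair and fails to win strictly is at most $2W_{cd}$. Moreover,

$$W_{cd}^2\le\sum_e\min(P^{cd}[c,e],P^{cd}[d,e])\le R_{\rm net}.$$

Return the class that wins all its comparisons, or any class if there is none. Summing over the $k(k-1)/2$ pairs gives the bound. ■

These bounds do not depend on the tree or on the numbers of attributes and states. By Proposition 5, no such bound tending to zero with $R_{\rm net}$ holds for any disconnected $E$.

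## 5 TANCs induced from data

In [4], the local sets are learned by the imprecise Dirichlet model [14]. A state seen $n_x$ times among $N$ relevant records receives the interval

$$\left[\frac{n_x}{N+s},\ \frac{n_x+s}{N+s}\right],\tag{8}$$

where $s>0$ is fixed. In this section the tree is given and all attributes are observed.

The first example shows that a TANC can be indeterminate everywhere and still contain an excellent classifier.

**Proposition 6** *For every tree with $n$ attributes there is a two-class data set of 48 records with the following property. The TANC induced with $s=1$ returns both classes on every complete instance, while the TAN of Theorem 2 errs with probability at most $(48/49)^{(n-1)/2}$ under every network.*

**Proof.** The states are the integers modulo 4. Each class has 24 records, six in each state of the root. Going down the tree, divide the six records with parent state $u$ among the child states $u,u+1,u+2,u+3$. Use the counts $2,2,1,1$ in class 1 and $1,1,2,2$ in class 2. Each child state again receives six records, so the construction can continue.

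On each arc, the intervals for a given state in the two classes are $[2/7,3/7]$ and $[1/7,2/7]$, in some order. Given a complete instance, choose the value $2/7$ on every arc in both classes, and take the root and the class uniform. This network ties the two classes, so neither dominates.

At a non-root node, the set $G=\{u,u+1\}$ has $p(G)\ge4/7$ in class 1 and $q(G)\le3/7$ in class 2. Therefore

$$\sum_x\sqrt{p(x)q(x)}\le\sqrt{p(G)q(G)}+\sqrt{(1-p(G))(1-q(G))}\le\sqrt{48/49}.$$

By (4), $m_X(u)\le\sqrt{48/49}\,\max_xg_X(x)$ at these nodes. At the root, $m\le\max_x g_X(x)$. Induction gives $2W\le m\le(48/49)^{(n-1)/2}$, and Theorem 2 applies. ■

The second example shows that the pairwise networks of Theorem 2(ii) cannot be replaced by one network. Its tree is a star whose root has a single state, which amounts to the naive structure.

**Proposition 7** *For the star with $n$ leaves and a one-state root, there is a three-class data set of 36 records with the following property. The TANC induced with $s=3$ has $R^*\le2\exp(-n/450)$. Yet every TAN on the same graph, with positive probabilities and with ties broken by a fixed order of the classes, errs with probability at least $1/180$ under some network of the TANC.*

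**Proof.** The states of each leaf are the six permutations $\rho$ of $\{1,2,3\}$. In class $c$, state $\rho$ is seen $\rho(c)$ times, which gives twelve records per class. By (8), the local sets of class $c$ consist of the distributions with $p(\rho)\ge\rho(c)/15$ for all $\rho$. The uniform class distribution belongs to $\mathcal P_C$.

In class $c$, each leaf satisfies $\rho(c)>\rho(d)$ with probability at least $(2+3+3)/15=8/15$. Return $c$ if this holds at more than half of the leaves for each $d\ne c$, and any class if there is no such $c$. By Hoeffding's inequality, the error is at most $2\exp(-n/450)$.

A TAN on this graph maximizes a score $F_c=\beta_c+\sum_if_{c,i}(A_i)$, where the sum is over the leaves. For each ordered pair $c\ne d$, let $\rho_{cd}$ be the permutation that sends $c$ to $1$ and $d$ to $3$. Define

$$p_{cd}(\rho)=\frac{\rho(c)+3\cdot\mathbf 1[\rho=\rho_{cd}]}{15}.$$

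This distribution belongs to the local sets of class $c$. Let $\mu_{cd}$ be the mean of $F_c-F_d$ when the leaves are independent with distribution $p_{cd}$.

We claim that the six numbers $\mu_{cd}$ sum to zero. The constants $\beta_c$ cancel. Fix a leaf $i$ and a state $\rho$, and let $h_j=f_{c,i}(\rho)$ for the class $c$ with $\rho(c)=j$. Then

$$\sum_{c\ne d}\rho(c)\big(f_{c,i}(\rho)-f_{d,i}(\rho)\big)=(h_2-h_1)+(h_3-h_2)+2(h_3-h_1)=3(h_3-h_1).$$

Exactly one ordered pair has $\rho_{cd}=\rho$, and its additional term is $3(h_1-h_3)$. This proves the claim.

Choose a pair with $\mu_{cd}\le0$. If $F_c-F_d$ is constant, one of the two classes is never returned. The error is then at least $1/3$ under the uniform class distribution.

Otherwise, under $p_{cd}$ the variable $D=F_c-F_d-\mu_{cd}$ has variance $\sigma^2>0$. It is a sum of independent centred terms $D_i$, with variances $\sigma_i^2$. Every state has probability at least $1/15$, so $D_i^2\le15\sigma_i^2$. Consequently

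$$\mathbb E D^4\le15\sum_i\sigma_i^4+3\sum_{i\ne j}\sigma_i^2\sigma_j^2\le15\sigma^4.$$

Hölder's inequality gives $\mathbb E|D|\ge\sigma^3/\sqrt{\mathbb ED^4}\ge\sigma/\sqrt{15}$. Since $D$ is centred, the Cauchy–Schwarz inequality gives $\frac12\mathbb E|D|\le\sigma\sqrt{\Pr[D<0]}$. Hence $\Pr[D<0]\ge1/60$.

On the event $D<0$ we have $F_c<F_d$, so class $c$ is not returned. A network with uniform classes that uses $p_{cd}$ at every leaf in class $c$ therefore gives error at least $1/180$. ■

## 6 Conclusions

A naive credal model with two classes and probability intervals has a least favourable network for every loss. On trees with connected observations, this remains guaranteed exactly as long as at most two observed attributes have observed children. Beyond that point it holds only for losses of exponential type. For positive models, those losses also give a one-pass method for choosing a precise counterpart of a TANC, with an error bound that is valid over the whole credal set.

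Missing attributes affect the two kinds of robustness differently. Credal dominance is computed in linear time for every pattern of observations [4]. In contrast, for every disconnected pattern there are models in which each network is easy to classify and no rule does better than guessing in the worst case.

Two questions remain open. We have not shown that the square root in Theorem 2 is the best possible dependence on $R_{\rm net}$. Also, the counterexamples behind Theorem 1 use general probability intervals, and we do not know whether the same characterization holds when only the intervals (8), computed from a single data set, are allowed.
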